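# Hashing Hierarchical Similarity with One Random Number

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the hashing theorem of Deng, Berg and Fei-Fei [5]. Suppose categories are the leaves of a finite rooted tree, and $S_{ij}$ is a score attached to the lowest common ancestor of $i$ and $j$. If the score is non-negative and never decreases toward the leaves, the theorem provides hash functions that, drawn independently for probability vectors $x$ and $y$, collide with probability proportional to $x^TSy$, up to an arbitrarily small one-sided error. The original proof is an induction on the tree supported by four lemmas about hashing. We replace it with a known telescoping sum and one explicit hash function, determined by a single uniform random number. The argument covers overlapping and non-overlapping categories alike. It also yields the companion result of [5] for symmetric, non-negative, diagonally dominant matrices.

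```
           0                                  1
horse      |--- equine ---|------ horse ------|
donkey     |--- equine ---|----- donkey ------|
keyboard   |------- keyboard -------|  spare  |
```

Figure 1. The hash for three images of known category. Each image draws its own point of $[0,1)$ and reports the node it hits. A horse and a donkey can collide at their shared ancestor (see Sec. 4).

## 1. Introduction

The subject of this paper is hashing for retrieval when categories form a hierarchy. In the system of Deng *et al.* [5], an image is described by a vector of category probabilities, and two images are compared by the bilinear similarity $x^TSy$. The prior matrix $S$ records which categories are close in the hierarchy. To index such a collection, one wants hash values that agree with probability proportional to this similarity.

The main theoretical result of [5], its Lemma A.7, supplies such hash values whenever $S$ comes from a non-negative, downward non-decreasing score on a tree. The two hash functions are drawn independently, and an arbitrarily small excess of collisions is allowed. The proof builds a hash family for every subtree and combines the families on the way to the root.

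We instead **factor the similarity first, and hash only once.** The factorization turns $x^TSy$ into an inner product of non-negative vectors. After scaling, this inner product is the probability that two independent random points fall in intervals with the same name, as in Figure 1. **The complete proof consists of Lemma A.2 and Theorem A.4 below, and relies on no outside result.**

## 2. Related Work

The relevant earlier work concerns hashing, tree similarities, and non-negative factorization.

Charikar [4] studies similarities that equal the collision probability of one shared random function. Deng *et al.* [5] state their theorem for two independent draws, and we keep that setting throughout. We also borrow two of their devices. One is to locate a uniform number among consecutive intervals, which they do when $S$ is the identity. The other is to scatter unused probability over many dummy values, which they do for diagonally dominant $S$.

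Writing a tree similarity as a sum over common ancestors is a well-known idea. Nabben and Varga [8] express strictly ultrametric matrices as non-negative combinations of rank-one zero-one matrices. The factor we use is exactly the feature map of Kriege, Giscard and Wilson [7, Proposition 1], who apply it to assignment kernels. In image retrieval, Barz and Denzler [1] compute class embeddings whose inner products reproduce the similarity of [5].

A matrix $BB^T$ with $B$ element-wise non-negative is called *completely positive* [2]. The factorization of diagonally dominant matrices in Lemma A.3 is due to Kaykobad [6]; see also [3].

Our contribution is to combine these ingredients so that no induction or composition of hash families is needed. The factorizations themselves are not new.

## 3. Factoring Hierarchical Similarity

### 3.1. From scores to increments

Let $\xi$ be the score on the nodes, so that $S_{ij}=\xi(\pi_{i,j})$, where $\pi_{i,j}$ is the lowest common ancestor of leaves $i$ and $j$. Let $w(v)$ be the amount by which the score of $v$ exceeds that of its parent, with the root keeping its whole score. The assumptions on $\xi$ say precisely that $w\ge0$. Adding $w$ over the common ancestors of two leaves recovers their similarity.

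### 3.2. From increments to vectors

Represent a category by the vector with entry $\sqrt{w(v)}$ at each node $v$ on its path to the root, and zero elsewhere. These vectors are the rows of a non-negative matrix $B$ with $S=BB^T$.

For example, let "keyboard" and "equine" be the children of the root, and let "horse" and "donkey" be the children of "equine". Give the root score $0$, "equine" score $0.36$, and each leaf score $1$. Omitting the zero column of the root, $B$ is:

| | equine | horse | donkey | keyboard |
|---|---|---|---|---|
| **horse** | 0.6 | 0.8 | 0 | 0 |
| **donkey** | 0.6 | 0 | 0.8 | 0 |
| **keyboard** | 0 | 0 | 0 | 1 |

## 4. Direct hashing

We would like to sample a coordinate of $B^Tx$, but the coordinates need not sum to one. Normalizing each image separately would distort the similarity. We therefore divide all vectors by one constant $C$, and use the coordinates as lengths of consecutive intervals in $[0,1)$. A uniform point $p$ that hits an interval reports its name. A point in the spare region reports a fine rounding of $p$ itself, which an independent point will rarely repeat.

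Figure 1 shows the example above with $C=1.4$. A horse and a donkey each report "equine" with probability $3/7$, so they collide with probability $9/49=0.36/C^2$.

In informal terms, the appendix establishes the following: *(1) every matrix $BB^T$ with $B$ non-negative can be hashed in this way (Lemma A.2); (2) this includes symmetric, non-negative, diagonally dominant matrices (Lemma A.3); (3) it includes every matrix induced by a non-negative, downward non-decreasing score on a tree (Theorem A.4).*

The constant of proportionality is explicit. Consider non-overlapping categories on a tree of height $h^*\ge1$, with the score $\xi(v)=1-\mathrm{height}(v)/h^*$ used in the experiments of [5]. The constant can then be taken to be $1/h^*$, however many categories there are (Corollary A.5).

## 5. Comparison

The only earlier proof of the theorem known to us is the one in [5]. We compare with its printed form, which states the four supporting lemmas without proof. We have not consulted its supplementary material.

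| | Proof in [5] | This proof |
|---|---|---|
| Use of the tree | induction over subtrees and shifted scores | one telescoping sum |
| Hashing lemmas | four: all-ones matrix, zero padding, scaling, sums | one |
| Hash family | assembled recursively | one formula in one random number |
| Error guarantee | carried through each combination | checked once |
| Diagonally dominant case | separate set-valued hash | same hash |
| Overlapping categories | left to the supplement | same proof |

Unrolling the induction in [5] leads to the same decomposition of $S$ as in Sec. 3. The saving comes from never hashing the intermediate matrices. Some non-negative factorization is implicit in any proof, since a matrix that can be hashed with countably many values must have one (Lemma A.6).

## 6. Conclusion

We have proved the hashing theorem of [5], under its original hypotheses, from a telescoping sum and the collision probability of two random points. Both sufficient conditions in [5] are instances of complete positivity, and one hash function serves for both.

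## A. Proofs

Throughout, $X$ is either the simplex $\Delta^{K-1}$ (non-overlapping categories) or the cube $[0,1]^K$ (overlapping categories). The standard basis vectors are $e_1,\dots,e_K$. The definition is that of [5], with the domain made explicit.

**Definition A.1.** Call $S\in\mathbb R^{K\times K}$ *hashable on $X$* if some constant $\lambda_S>0$ has the following property. For each $\epsilon>0$ there is a distribution over functions on $X$ whose independent samples $h_1,h_2$ satisfy

$$0\le \Pr\big(h_1(x)=h_2(y)\big)-\lambda_S\,x^TSy\le\epsilon\qquad\text{for all }x,y\in X.$$

**Lemma A.2.** *If $S=BB^T$ with $B\in\mathbb R^{K\times m}$ element-wise non-negative, then $S$ is hashable on $X$. One may take $\lambda_S=1/C^2$ for any $C>0$ such that $\|B^Tx\|_1\le C$ on $X$.*

*Proof.* Such a $C$ exists because $X$ is bounded. For $x\in X$, the entries of $B^Tx/C$ are non-negative and sum to at most $1$. Place half-open intervals $I_1(x),\dots,I_m(x)$ of these lengths end to end in $[0,1)$, starting at $0$. For $p$ uniform in $[0,1)$, define

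$$h_p(x)=\begin{cases}v&\text{if }p\in I_v(x),\\ -\lfloor p/\epsilon\rfloor&\text{if $p$ lies in none of the intervals.}\end{cases}$$

Let $p,q$ be independent draws. Then $h_p(x)$ and $h_q(y)$ collide at a positive value with probability

$$\sum_{v=1}^m|I_v(x)|\,|I_v(y)|=\frac{(B^Tx)^T(B^Ty)}{C^2}=\frac{x^TSy}{C^2}.$$

Any other collision requires $\lfloor p/\epsilon\rfloor=\lfloor q/\epsilon\rfloor$. Given $p$, this confines $q$ to an interval of length $\epsilon$, so such collisions add a probability between $0$ and $\epsilon$. □

The family takes at most $m+\lceil1/\epsilon\rceil$ values, and $C$ does not depend on $\epsilon$.

**Lemma A.3** (Lemma A.2 of [5])**.** *A symmetric, element-wise non-negative matrix $S$ with $S_{ii}\ge\sum_{j\ne i}S_{ij}$ for every $i$ is hashable on $X$.*

*Proof.* Let $B$ have a column $\sqrt{S_{ij}}\,(e_i+e_j)$ for each $i<j$, and a column $\big(S_{ii}-\sum_{j\ne i}S_{ij}\big)^{1/2}e_i$ for each $i$. Then $B\ge0$ and $BB^T=S$, so Lemma A.2 applies. □

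**Theorem A.4** (Lemma A.7 of [5])**.** *Let $r$ be any node of a finite rooted tree, and let $V_r$ consist of $r$ and its descendants. Number the leaves in $V_r$ as $1,\dots,K$ in any order, and write $\pi_{i,j}$ for the lowest common ancestor of leaves $i$ and $j$. Suppose $\xi:V_r\to\mathbb R$ is non-negative and does not decrease from parent to child. Then the matrix $S_{ij}=\xi(\pi_{i,j})$ is hashable on $X$.*

*Proof.* Put $w(r)=\xi(r)$, and $w(v)=\xi(v)-\xi(\mathrm{parent}(v))$ for the other $v\in V_r$. By assumption $w\ge0$. Let $P(u)$ be the set of nodes on the path from $r$ to $u$, both ends included. Define $B_{iv}=\sqrt{w(v)}$ if $v\in P(i)$, and $B_{iv}=0$ otherwise. Since $P(i)\cap P(j)=P(\pi_{i,j})$, telescoping gives

$$(BB^T)_{ij}=\sum_{v\in P(\pi_{i,j})}w(v)=\xi(\pi_{i,j})=S_{ij}.$$

Lemma A.2 applies. □

The remaining two statements are supplements and are not used above.

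**Corollary A.5.** *In Theorem A.4, let $X=\Delta^{K-1}$. Suppose that $\xi\le1$, and that every path from $r$ to a leaf has at most $d$ nodes with $w(v)>0$, where $d\ge1$. Then one may take $\lambda_S=1/d$.*

*Proof.* Row $i$ of $B$ has at most $d$ non-zero entries, and their squares sum to $S_{ii}\le1$. By Cauchy–Schwarz, the row sums to at most $\sqrt d$. For $x\in\Delta^{K-1}$, the number $\|B^Tx\|_1$ is a weighted average of the row sums, so Lemma A.2 applies with $C=\sqrt d$. □

For the height-based score of Sec. 4, the root has $w=0$, so $d=h^*$ is admissible.

**Lemma A.6.** *Suppose $S$ is hashable on $X$, using for each $\epsilon$ a family with values in a countable set. Then $S$ is completely positive.*

*Proof.* We use the standard fact that the $K\times K$ completely positive matrices form a closed convex cone [2]. Fix $\epsilon$. For each hash value $z$, let $u_z$ be the vector with entries $\Pr(h(e_i)=z)$, $i=1,\dots,K$. By independence, the matrix of collision probabilities of $e_1,\dots,e_K$ is $G_\epsilon=\sum_z u_zu_z^T$. The partial sums lie in the cone, hence so does $G_\epsilon$. Definition A.1 gives $G_\epsilon\to\lambda_SS$ as $\epsilon\to0$, so $S$ lies in the cone too. □
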